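# Balanced Signatures: Compact Universal Metric Representation via Timelike Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Many representation learning models score a pair of items with a symmetric bilinear form and pass the score through a monotone link function. Dot-product, Euclidean, hyperbolic and spacetime embeddings all fit this template, with different signatures $(p,q)$. We ask which signatures can represent every $n$-point metric with distortion $\alpha$ when the link is arbitrary. We prove that any such signature of total dimension at most $n^{0.9}$ needs $n^{\Omega(1/\alpha)}$ directions *of each sign*, for $\alpha$ up to order $\log n/\log\log n$. For every fixed $\alpha$, dot-product models need $\Omega(n/\log n)$ dimensions and hyperbolic models need $(1-o(1))n$. Conversely, balanced signatures are compact even without a trainable link. For fixed $k$ and $\varepsilon$, every $n$-point metric embeds in $\mathbb R^{r,r}$ with distortion $(1+\varepsilon)(2k-1)$ and $r=O(n^{1/k}\log^2 n)$. This answers a question of Muravya, Bespalov and Vozianova on the role of distance ratios. The bound is optimal up to the logarithmic factor for $k=2,3,5$, and for all $k$ under Erdős's girth conjecture.

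## 1 Introduction

Choosing a latent geometry is one of the first decisions in graph and similarity learning. Common choices are inner products, Euclidean and hyperbolic distances (Nickel & Kiela, 2017), and indefinite geometries with timelike coordinates (Sun et al., 2015; Kim et al., 2019; Law & Stam, 2020). When a trainable monotone link converts scores into distances, each of these can represent any $n$-point metric exactly in about $n$ dimensions. The useful comparison is therefore how far they can *compress* when some distortion is tolerated. The general lower bounds available for this question count sign patterns. They depend only on the total dimension, so they cannot tell these geometries apart. In particular, they leave open whether hyperbolic space, or a few timelike coordinates, gives a compact representation of all metrics.

**Contributions.** We show that compact universal representation is governed by the smaller side of the signature. If $\min(p,q)=n^{o(1)}$, then constant distortion requires $n^{1-o(1)}$ dimensions, whatever the link (Theorem 1). For hyperbolic space and other distance-like models, the requirement is $(1-o(1))n$ (Theorem 2). With equally many directions of each sign, $n^{O(1/\alpha)}$ dimensions suffice up to logarithmic factors, with no dependence on the ratios between distances (Theorem 3). Together, these results show that a compact model needs $n^{\Theta(1/\alpha)}$ timelike dimensions (Corollary 1). The main tool is a spectral inequality for matrices of unrestricted rank with few negative eigenvalues.

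## 2 Background

**Related Work.** Okuno et al. (2019) and Kim et al. (2019) showed that adding biases, and then negative directions, enlarges the class of similarities that inner products can approximate. Hyperbolic space is very efficient for trees (Sarkar, 2011). Our concern is arbitrary metrics.

Allowing an arbitrary link leads to ordinal embedding. Exact Euclidean ordinal embeddings need $\Theta(n)$ dimensions in the worst case (Bilu & Linial, 2005). Alon et al. (2008) introduced a relaxation parameter $\alpha$ and proved that dimension $\Omega(n^{1/(\alpha+1)}/\log n)$ is necessary. Chatziafratis & Indyk (2024) extended this to triplet comparisons. Once $\alpha$ is a large enough multiple of $\log n$, Bourgain's (1985) theorem and random projection give dimension $O(\log n)$.

Dimension reduction in indefinite spaces was studied by Deng et al. (2025). For any fixed distortion above $3$, Muravya et al. (2026) obtain dimension $O(\Phi^2\sqrt n\log n)$, where the spread $\Phi$ is the ratio of the largest distance to the smallest. Their refined bound uses local distance ratios, and they ask whether this dependence is necessary (Remark 3.4 there).

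**Signatures.** The space $\mathbb R^{p,q}$ is $\mathbb R^{p+q}$ equipped with
$$\langle a,b\rangle_{p,q}=\sum_{i\le p}a_ib_i-\sum_{i>p}a_ib_i,\qquad Q(a)=\langle a,a\rangle_{p,q}.$$
Its last $q$ coordinates are called *timelike*. A symmetric matrix $S$ has *signature at most* $(p,q)$ if it has at most $p$ positive and at most $q$ negative eigenvalues. Equivalently, $S(x,y)=\langle\varphi(x),\varphi(y)\rangle_{p,q}$ for some encoder $\varphi$.

**Conventions.** Throughout, $(X,\rho)$ is a finite metric space with at least two points, and $\alpha\ge1$. The letters $c,C$ denote positive absolute constants.

## 3 Similarity Models via Scores and Links

A *score matrix* is any real symmetric matrix $S$ indexed by $X$. Its diagonal is unconstrained. We say that $S$ *represents $X$ with distortion $\alpha$* if there is a non-increasing link $f:\mathbb R\to\mathbb R$ such that
$$\rho(x,y)\le f(S(x,y))\le\alpha\,\rho(x,y)\qquad\text{for all }x\ne y.\tag{1}$$
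Both $S$ and $f$ may depend on $X$. We call $S$ *distance-like* if its diagonal is constant and no entry exceeds the diagonal value.

**Example 1.** Dot products in $\mathbb R^d$ have signature at most $(d,0)$. Adding biases $b_x+b_y$ gives at most $(d+1,1)$. The score $-Q(\varphi(x)-\varphi(y))$ on $\mathbb R^{p,q}$ has signature at most $(p+1,q+1)$.

**Example 2.** On hyperbolic space $\mathbb H^d$, the score $-\cosh d_{\mathbb H}$ is distance-like and has signature at most $(d,1)$. Changing the curvature only changes the link. On $\mathbb R^d$, the locally scaled score $-\|\varphi(x)-\varphi(y)\|^2/(\sigma_x\sigma_y)$ is distance-like for any bandwidths $\sigma_x>0$, and has signature at most $(d+1,1)$.

The best distortion over all links is exactly the relaxation of Alon et al. (2008).

**Proposition 1 (Links and Comparisons).** *A score matrix $S$ represents $X$ with distortion $\alpha$ if and only if, for all $x\neq y$ and $z\ne w$,*
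$$\alpha\,\rho(x,y)<\rho(z,w)\ \Longrightarrow\ S(x,y)>S(z,w).\tag{2}$$

## 4 Representation Guarantees

We first rule out compact representation in unbalanced signatures, and then construct it in balanced ones. All proofs are in Appendix B.

**Definition 1 (Universal Signature).** The pair $(p,q)$ is *$(n,\alpha)$-universal* if every metric space with at most $n$ points is represented with distortion $\alpha$ by a score matrix of signature at most $(p,q)$.

Both $(n,0)$ and $(0,n)$ are $(n,1)$-universal: take $S=\pm I-\varepsilon\rho$ with $\varepsilon>0$ small.

### 4.1 Compact Representation Is Impossible With Unbalanced Signatures

Our first result shows that a few directions of the opposite sign save little over this trivial construction.

**Theorem 1 (Both Signs Are Needed).** *Let $(p,q)$ be $(n,\alpha)$-universal, and put $\tau=\min(p,q)$ and $d=\max(p,q)$. Then*
$$n\le(\tau+2+\log_2\alpha)^{C\alpha}\,(d+2)\log(d+2).$$

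For distance-like scores we also obtain the optimal leading constant.

**Theorem 2 (Distance-Like Models Need Almost All Dimensions).** *For all $n\ge2$, $q\ge0$ and $\alpha\geq 1$, there is an $n$-point metric space with the following property. Every distance-like score matrix that represents it with distortion $\alpha$ and has at most $q$ negative eigenvalues has at least*
$$n-(q+2+\log_2\alpha)^{C\alpha}\,n^{2/3}\log n$$
*positive eigenvalues.*

By Example 2, hyperbolic space with trainable curvature and a trainable link needs dimension $(1-o(1))n$ whenever $\alpha\le c\log n/\log\log\log n$.

**Comparison: Sign-Pattern Lower Bounds.** For large fixed $\alpha$, counting gives a small power of $n$, whereas Theorems 1 and 2 give almost linear bounds when $q$ is small. No argument that depends only on $p+q$ can do this, by Theorem 3 below.

The hard instances place one expander at each of many scales. Unless there are many timelike directions, each expander forces the range of scores at its scale to be much narrower than at the preceding scales. The range eventually becomes so narrow that a block of equidistant points yields a perturbed identity matrix, which has high rank.

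### 4.2 Compact Representation Is Possible With Balanced Signatures

**Theorem 3 (Spread-Free Embedding).** *Let $|X|=n$, let $1\le k\le n$ be an integer, and let $0<\varepsilon\le1$. There is a map $\varphi:X\to\mathbb R^{r,r}$ with*
$$r\le C\,k\,n^{1/k}\,\varepsilon^{-3}\log^2(n/\varepsilon)$$
*such that, for all $x,y\in X$,*
$$\rho(x,y)^2\le Q(\varphi(x)-\varphi(y))\le(1+\varepsilon)^2(2k-1)^2\rho(x,y)^2 .$$

**Comparison: Pseudo-Euclidean Embedding Guarantees.** The case $k=2$ removes the distance ratios from the bound of Muravya et al. (2026), at the cost of one logarithm. Their Theorem 4.4 shows that an $n$-vertex graph with $e$ edges and girth greater than $2k+1$ yields a metric that needs dimension more than $e/(8n)$ for any such embedding of distortion below $2k+1$. Graphs of this girth with $e=\Omega(n^{1+1/k})$ exist for $k=1,2,3,5$, and Erdős conjectured that they exist for all $k$ (see Thorup & Zwick, 2005). Whenever they exist, the worst-case dimension at each fixed distortion in $(2k-1,2k+1)$ is $n^{1/k}$, up to a factor $O(\log^2n)$.

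**Comparison: Embeddings into $\ell_\infty$.** Matoušek (1996) obtains the same trade-off in $\ell_\infty$. Summing high even powers of his coordinate differences gives a low-rank score matrix, but one that needs a high root as its link. In Theorem 3 the quadratic form itself approximates $\rho^2$.

### 4.3 The Number of Timelike Dimensions

**Corollary 1 (Timelike Dimension of Compact Models).** *Let $n$ be sufficiently large and $4\le\alpha\le c\log n/\log\log n$. There are $(n,\alpha)$-universal signatures with $p+q\le n^{0.9}$. The least $q$ among them is $n^{\Theta(1/\alpha)}$, and so is the least $p$.*

*Table 1: Worst-case dimension $d$ at fixed distortion $\alpha$, with an arbitrary link.*

| Model | Dimension | Theorem |
|---|---|---|
| Dot product in $\mathbb R^d$, with or without biases | $\Omega(n/\log n)$ | 1 |
| $\mathbb R^{d,q}$ with $q=n^{o(1)}$ | $n^{1-o(1)}$ | 1 |
| $\mathbb H^d$, or $\mathbb R^d$ with local bandwidths | $(1-o(1))n$ | 2 |
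| $\mathbb R^{d,d}$, for $\alpha>2k-1$ | $O(n^{1/k}\log^2n)$ | 3 |

## 5 Conclusion

A trainable link makes all the usual latent geometries universal, but only signatures with polynomially many directions of each sign are also compact at constant distortion. This holds even though the data are metrics and closer items receive higher scores. Our results concern the worst case and do not affect the advantage of hyperbolic space on trees. We have not determined the constant in the exponent of Corollary 1, or whether the factor $\log(d+2)$ in Theorem 1 can be removed.

## Appendix A: Additional Background

### A.1 Inertia

For a symmetric matrix $M$, let $n_+(M)$ and $n_-(M)$ count its positive and negative eigenvalues. Write $M=M_+-M_-$ for its spectral decomposition into positive semidefinite parts. Its trace norm is $\|M\|_1=\operatorname{tr}(M_++M_-)$. Let $J$ denote an all-ones matrix. We use three consequences of the min-max principle.

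- We have $n_\pm(B^\top MB)\le n_\pm(M)$ for every $B$. This covers principal submatrices.
- Adding a multiple of $J$ increases each of $n_\pm$ by at most one.
- Adding a positive semidefinite matrix cannot decrease $n_+$ or increase $n_-$.

### A.2 Expanders

For every perfect square $m$, the Margulis–Gabber–Galil multigraph on $m$ vertices is $8$-regular, and its non-trivial eigenvalues have modulus at most $5\sqrt2$ (Hoory et al., 2006, Theorem 8.2). Note that $(5\sqrt2/8)^6<1/2$. Given $\lambda=2^{-i}$ with $i\geq1$, let $A$ be the $6i$-th power of its normalized adjacency matrix. Then $A$ is symmetric and doubly stochastic, has at most $\lambda^{-18}$ non-zero entries in each row, and satisfies
$$\|A-J/m\|_{\rm op}\le\lambda.\tag{3}$$

## Appendix B: Proofs

### B.1 Lemmata

The first two lemmata follow the plan of Forster's (2002) sign-rank bound, which normalizes a matrix and then applies a spectral estimate. Here the rank is unrestricted, so we normalize using the trace norm.

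**Lemma 1 (Balancing).** *If $M$ is symmetric with positive diagonal, then there is a positive diagonal matrix $W$ such that $N=WMW$ satisfies $(N_++N_-)_{uu}=1$ for all $u$.*

*Proof.* Put $W_s=\operatorname{diag}(e^{s_u})$ and $\Psi(s)=\|W_sMW_s\|_1-2\sum_us_u$. The trace norm dominates the trace, so $\Psi(s)\ge\sum_u(M_{uu}e^{2s_u}-2s_u)$. Hence $\Psi$ is coercive and attains its minimum. Let $N$ be the scaled matrix at a minimizer.

Increasing $s_u$ by $t\in\mathbb R$ replaces $N$ by $DN_+D-DN_-D$, where $D$ is the identity with its $u$-th diagonal entry changed to $e^t$. By the triangle inequality, the new trace norm is at most $\|N\|_1+(e^{2t}-1)(N_++N_-)_{uu}$. Minimality gives $(e^{2t}-1)(N_++N_-)_{uu}\ge2t$ for all $t$. Letting $t\to0$ from both sides proves the claim. ∎

**Lemma 2 (Indefinite Expander Inequality).** *Let $A$ be a symmetric doubly stochastic $m\times m$ matrix satisfying (3). Let $M$ be symmetric with positive diagonal. Suppose that $M_{uv}\ge0$ whenever $A_{uv}>0$, and that $M$ has at most $\lambda m^2$ positive entries. Then:*

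*(i) $n_+(M)\ge1/(12\lambda)$.*

*(ii) If $n_-(M)\le1/(768\lambda)$, there are $u,v$ with $A_{uv}>0$ and $M_{uv}\le8\lambda\sqrt{M_{uu}M_{vv}}$.*

*Proof.* The hypotheses and conclusions are invariant under positive diagonal scaling, so we may work with the matrix $N$ of Lemma 1. We have $\|N\|_1=m$. Since $|(N_\pm)_{uv}|\le\frac12((N_\pm)_{uu}+(N_\pm)_{vv})$, every entry of $N$ lies in $[-1,1]$.

Put
$$\theta_\pm=\frac1{m^2}\sum_{u,v}\max(\pm N_{uv},0),\qquad \eta=\frac1m\sum_{u,v}A_{uv}N_{uv}.$$
By hypothesis, $\theta_+\le\lambda$ and $\eta\ge0$. By (3),
$$\eta-(\theta_+-\theta_-)=\tfrac1m\operatorname{tr}\big((A-J/m)N\big)\le\lambda .$$
Thus $\eta\le2\lambda$ and $\theta_-\le2\lambda$. It follows that $\|N\|_F^2\le m^2(\theta_++\theta_-)\le3\lambda m^2$. Applying Cauchy–Schwarz to the eigenvalues of each sign gives
$$\operatorname{tr}N_\pm\le m\sqrt{3\lambda\,n_\pm(N)}.\tag{4}$$

Since $\operatorname{tr}N>0$, we have $\operatorname{tr}N_+\ge m/2$. With (4), this proves (i).

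Under the hypothesis of (ii), (4) gives $\operatorname{tr}N_-\le m/16$. As $N_{uu}=1-2(N_-)_{uu}$, at most $m/4$ indices have $N_{uu}<1/2$. Draw $(u,v)$ with probability $A_{uv}/m$. Both marginals are uniform, so $N_{uu},N_{vv}\ge1/2$ with probability at least $1/2$. The random entry $N_{uv}$ is non-negative and has mean $\eta\le2\lambda$. Hence some pair in this event has $N_{uv}\le4\lambda\le8\lambda\sqrt{N_{uu}N_{vv}}$. ∎

The next estimate is standard; compare Alon (2009).

**Lemma 3 (Perturbed Identity).** *Let $E$ be a symmetric $s\times s$ matrix with diagonal entries at least $T>0$ and off-diagonal entries of modulus at most $w$. Then $n_+(E)\ge s-s^2w^2/T^2$.*

*Proof.* Let $F$ be the off-diagonal part of $E$, so that $E\succeq TI+F$. At most $\|F\|_F^2/T^2\le s^2w^2/T^2$ eigenvalues of $F$ are at most $-T$. ∎

### B.2 Proof of Proposition 1

If (1) holds and $\alpha\rho(x,y)<\rho(z,w)$, then $f(S(x,y))<f(S(z,w))$. Since $f$ is non-increasing, (2) follows.

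Conversely, assume (2) and set $f(s)=\max\{\rho(z,w):z\ne w,\ S(z,w)\ge s\}$, with $\max\emptyset=0$. This function is non-increasing and satisfies the lower bound in (1). The upper bound is the contrapositive of (2). ∎

### B.3 The Hard Instances

Maldonado et al. (2026) use one point set to confine the distances of another to a narrow interval, for exact Euclidean orders at a single scale. We need such an interval in the presence of distortion and timelike directions, and obtain it by iterating over scales.

**Parameters.** Fix $\alpha$ and integers $\tau\ge0$ and $g\ge2$. Set
$$\ell=\lfloor\log_2\alpha\rfloor+1,\qquad\beta=2^\ell\in(\alpha,2\alpha],\qquad h=\lceil\log_2(\ell g)\rceil,\qquad L=(h+1)\ell .$$
Let $\lambda$ be the largest power of two with $\lambda\le1/(768(\tau+\ell))$, and let $m=\lambda^{-40\beta}$. Since $1/\lambda\le(\tau+2+\log_2\alpha)^{12}$, we have
$$(L+2)\,m\le(\tau+2+\log_2\alpha)^{C\alpha}\log g.\tag{5}$$

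Take the matrix $A$ of Section A.2. Let $d_G$ be the path metric on $[m]$ in which $u,v$ are adjacent when $A_{uv}>0$. A ball of radius $2\beta$ has at most $(1+\lambda^{-18})^{2\beta}\le\lambda m$ vertices. Therefore
$$\#\{(u,v):d_G(u,v)<2\beta\}\le\lambda m^2.\tag{6}$$

**The Metric Space.** For $0\le j\le L$, let $Y_j$ be a copy of $[m]\times[g]$. Distinct points $(u,a),(v,b)$ of $Y_j$ are at distance
$$2^j\min\{2\beta,\ \max\{1,d_G(u,v)\}\}.$$
This is a metric on $Y_j$. We call the sets $\{u\}\times[g]$ its *clusters*.

Let $Z$ be a further metric space of diameter at most $2^L$, chosen below. Let $X$ be the disjoint union of $Y_0,\dots,Y_L,Z$, with distance $\beta2^{L+1}$ between points of different blocks. No block has larger diameter, so $X$ is a metric space.

**Score Windows.** Suppose that $S$ represents $X$ with distortion $\alpha$. For $j\ge0$, define
$$a_j=\min\{S(x,y):0<\rho(x,y)\le2^j\},\qquad\delta_j=a_j-a_{j+1}\ge0.$$
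By (2), for $x\neq y$,
$$\rho(x,y)\le2^j\Rightarrow S(x,y)\ge a_j,\qquad\rho(x,y)\ge2^{j+\ell}\Rightarrow S(x,y)<a_j.\tag{7}$$
For $\ell\le j\le L$, put $\omega_j=a_{j-\ell}-a_j=\delta_{j-\ell}+\dots+\delta_{j-1}$. Then
$$\rho(x,y)=2^j\ \Longrightarrow\ 0\le S(x,y)-a_j<\omega_j.\tag{8}$$
Such pairs exist in $Y_j$, so $\omega_j>0$.

**Lemma 4 (Collapse of Score Windows).** *Suppose that $n_-(S)\le\tau$, and let $\Gamma\ge a_0-a_L$. Assume that, for $\ell\le j\le L$, every cluster of $Y_j$ supports a probability vector $\mu$ with*
$$\mu^\top S\mu\le a_j+3\omega_j+\Gamma/g .\tag{9}$$
*Then $\omega_L\le2\Gamma/g$.*

*Proof.* **Step 1 - One Scale.** Fix $j\in[\ell,L]$ and put $\kappa=3\omega_j+\Gamma/g>0$. Let $\mu_1,\dots,\mu_m$ be the given vectors for $Y_j$. Define
$$M_{uv}=\mu_u^\top S\mu_v-a_{j+1}\quad(u\ne v),\qquad M_{uu}=\delta_j+\kappa .$$
By (9), $M$ is obtained from $(\mu_u^\top S\mu_v)_{u,v}-a_{j+1}J$ by increasing diagonal entries. Hence $n_-(M)\le\tau+1\le1/(768\lambda)$.

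If $A_{uv}>0$, then $M_{uv}\ge\delta_j$. This follows from (7) when $u\neq v$, and from the definition when $u=v$. If $d_G(u,v)\ge2\beta$, then points of the two clusters are at distance $2^{j+1+\ell}$, so $M_{uv}<0$ by (7). By (6), Lemma 2(ii) applies and gives $\delta_j\le8\lambda(\delta_j+\kappa)$. Since $\lambda\le1/(768\ell)$,
$$\delta_j\le16\lambda\kappa\le\frac{\omega_j+\Gamma/g}{2\ell}\le\frac12\max_{j-\ell\le i<j}\delta_i+\frac{\Gamma}{2\ell g}.\tag{10}$$

**Step 2 - Iteration.** For $j<\ell$ we have $\delta_j\le a_0-a_L\le\Gamma$. Induction using (10) yields
$$\delta_j\le\Gamma\Big(2^{-\lfloor j/\ell\rfloor}+\frac1{\ell g}\Big)\qquad(0\le j\le L).$$
Summing over $h\ell\le j<L$ gives $\omega_L\le\Gamma(\ell2^{-h}+1/g)\le2\Gamma/g$. ∎

### B.4 Proof of Theorem 1

Use the construction with $\tau=\min(p,q)$ and $g=4d+4$. Put $s=p+q+2\le g/2$. Let $Z=\{z_1,z_1',\dots,z_s,z_s'\}$, where $\rho(z_i,z_i')=1$ and all other distances equal $2^L$. Then $|X|\le(L+2)mg$.

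We show that no $S$ of signature at most $(p,q)$ represents $X$ with distortion $\alpha$. Universality then forces $n<|X|$, and (5) gives the theorem. Suppose that such an $S$ exists.

**Case 1 - Few Negative Directions ($q\le p$).** We first control the diagonal. Fix $j\in[\ell,L]$ and a cluster of $Y_j$. Let $U$ be the set of its points with $S(x,x)\ge a_j+g\omega_j$. By (8) and Lemma 3, the restriction of $S-a_jJ$ to $U$ has at least $|U|-1$ positive eigenvalues. It has at most $p+1$, so $|U|\le p+2\le g/2$.

Let $\mu$ be uniform on the rest of the cluster. Then
$$\mu^\top S\mu\le a_j+\omega_j+\frac{g\omega_j}{g/2}=a_j+3\omega_j .$$
Thus Lemma 4 applies with $\Gamma=a_0-a_L>0$, and gives $\omega_L\le2\Gamma/g\le\Gamma/s$.

Now consider the $s\times s$ matrix $E_{ik}=S(z_i,z'_k)-a_L$. Its diagonal entries are at least $\Gamma$ by (7). Its other entries lie in $[0,\Gamma/s)$ by (8). It is strictly diagonally dominant, so it has rank $s=p+q+2$. But $\operatorname{rank}E\le\operatorname{rank}S+1\le p+q+1$, a contradiction.

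**Case 2 - Few Positive Directions ($p<q$).** Only $Y_0$ is needed. By (2), there is a number $b$ such that pairs at distance $1$ have score above $b$ and pairs at distance $2\beta$ have score below $b$.

The restriction of $S-bJ$ to a cluster $u$ has positive off-diagonal entries. Apply the Perron–Frobenius theorem after adding a multiple of the identity. It shows that the largest eigenvalue of this restriction is simple and has a positive eigenvector, which we normalize to a probability vector $\mu_u$. This eigenvalue is positive, since otherwise the restriction would have at least $g-1>q+1$ negative eigenvalues.

The matrix $M_{uv}=\mu_u^\top S\mu_v-b$ therefore has positive diagonal. Its entries are positive when $A_{uv}>0$ and negative when $d_G(u,v)\ge2\beta$. By (6) and Lemma 2(i),
$$p+1\ge n_+(M)\ge\frac1{12\lambda}\ge64(p+1),$$
a contradiction. ∎

### B.5 Proof of Theorem 2

Use the construction with $\tau=q$ and $g=\lceil n^{2/3}\rceil$. If $(L+1)mg\ge n$, then by (5) the claimed bound is non-positive for a large enough $C$, and any metric will do. Otherwise, let $Z$ consist of $s=n-(L+1)mg$ points at mutual distance $2^L$. Then $|X|=n$.

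Let $S$ be as in the theorem, with diagonal value $\sigma$, and put $\Gamma=\sigma-a_L$. Since $S$ is distance-like, $\Gamma\ge a_0-a_L>0$. For $\ell\le j\le L$, the uniform vector on any cluster of $Y_j$ satisfies
$$\mu^\top S\mu\le a_j+\omega_j+(\sigma-a_j)/g\le a_j+\omega_j+\Gamma/g .$$
Lemma 4 gives $\omega_L\le2\Gamma/g$.

On $Z$, the matrix $S-a_LJ$ has diagonal $\Gamma$ and, by (8), off-diagonal entries in $[0,2\Gamma/g]$. By Lemma 3,
$$n_+(S)\ge s-\frac{4s^2}{g^2}-1\ge n-(L+1)mg-4n^{2/3}-1 .$$
The theorem follows from (5). ∎

### B.6 Proof of Theorem 3

The alternating balls and random subsets in Step 1 come from Matoušek (1996). Contracting short distances and reusing coordinates across well-separated scales, as in Steps 2 and 3, are standard devices; the latter goes back to Assouad (1983).

It suffices to obtain distortion $(1+O(\varepsilon))(2k-1)$ for $\varepsilon$ below a small absolute constant. The theorem then follows by rescaling $\varepsilon$ and $\varphi$. Balls $B(x,t)$ are closed.

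**Step 1 - A Low-Rank Threshold With Exact Zeros.** Put $\nu=n^{1/k}$ and $K=\lceil200\,\nu\,\varepsilon^{-2}\ln n\rceil$. We claim that for every $t>0$ there is a symmetric matrix $T_t$ of rank at most $2kK$, with entries in $[0,1]$, such that
$$\rho(x,y)\le t\Rightarrow T_t(x,y)=0,\qquad\rho(x,y)>(2k-1)t\Rightarrow T_t(x,y)\ge1-\varepsilon.\tag{11}$$

For an ordered pair $(x,y)$, let $z_i=x$ for even $i$ and $z_i=y$ for odd $i$. Its *type* is the largest $i\in\{0,\dots,k-1\}$ with $|B(z_i,it)|\ge\nu^i$. The index $0$ always qualifies. Each condition defining the type involves only $x$ or only $y$, so the pairs of a given type form a product set.

For a pair of type $i$, put $P=B(z_i,it)$ and $P'=B(z_{i+1},(i+1)t)$. Then $|P|\ge\nu^i$ and $|P'|\le\nu^{i+1}$, where for $i=k-1$ we use $\nu^k=n$. If $\rho(x,y)\le t$, then $P\subseteq P'$. If $\rho(x,y)>(2k-1)t$, then $P\cap P'=\emptyset$.

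For each type $i$, draw $K$ independent subsets of $X$, including each point independently with probability $\varepsilon/(2\nu^{i+1})$. For a pair of that type, let $H$ count the subsets that meet $P$. Each does so with probability at least $1-e^{-\varepsilon/(2\nu)}\ge\varepsilon/(4\nu)$. By Chernoff's bound, $H\ge25\varepsilon^{-1}\ln n$ except with probability at most $n^{-6}$.

Suppose that $P\cap P'=\emptyset$, and condition on the intersections of the subsets with $P$. Each of the $H$ subsets then meets $P'$ independently with probability at most $\varepsilon/2$. When $H$ is as large as above, more than $\varepsilon H$ of them do so with probability at most $e^{-\varepsilon H/6}\le n^{-4}$. By a union bound over the $n^2$ pairs, we can fix subsets for which none of these failures occurs.

Let $T(x,y)$ be the fraction of those $H$ subsets that miss $P'$:
$$T(x,y)=\sum_{R}\frac{\mathbf 1[R\cap P\ne\emptyset]}{H}\cdot\mathbf 1[R\cap P'=\emptyset].$$
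The sum runs over the $K$ subsets of the pair's type. This matrix has entries in $[0,1]$ and satisfies (11). Within a type, the first factor depends on only one of $x,y$, and the second on only the other. Hence $\operatorname{rank}T\le kK$, and $T_t=(T+T^\top)/2$ proves the claim.

**Step 2 - Coordinates at One Scale.** For $j\in\mathbb Z$, let $t_j=(1+\varepsilon)^j$. Join two points when their distance is at most $\varepsilon t_j/n$, and let $\pi_j(x)$ be a fixed representative of the component of $x$. Then $\rho(x,\pi_j(x))\le\varepsilon t_j$.

The spectral decomposition realizes $-T_{t_j}/2$ as a Gram matrix in $\mathbb R^{2kK,2kK}$. The resulting vectors have squared Euclidean norm at most $\|T_{t_j}\|_{\rm op}/2\le n/2$, and they vanish once $t_j\ge\operatorname{diam}X$. Let $\psi_j(x)$ be the vector assigned to $\pi_j(x)$.

Fix $x\ne y$, and write $\rho=\rho(x,y)$ and $v_j=\psi_j(x)-\psi_j(y)$. Since $T_{t_j}$ has zero diagonal, $Q(v_j)=T_{t_j}(\pi_j(x),\pi_j(y))$. Consequently:

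- (a) $0\le Q(v_j)\le1$ and $\|v_j\|^2\le2n$.
- (b) $Q(v_j)=0$ if $\rho\le(1-2\varepsilon)t_j$.
- (c) $Q(v_j)\ge1-\varepsilon$ if $\rho>(2k-1+2\varepsilon)t_j$.
- (d) $v_j=0$ if $t_j\ge n\rho/\varepsilon$.

**Step 3 - Reusing Coordinates.** Let $D$ be the least integer with $(1+\varepsilon)^D\ge24n^3(2k-1)^2/\varepsilon^5$, so that $D=O(\varepsilon^{-1}\log(n/\varepsilon))$. Put $w_j=t_j^2-t_{j-1}^2$ and
$$\varphi=\bigoplus_{b=0}^{D-1}\ \sum_{j\equiv b\ (\mathrm{mod}\ D)}\sqrt{w_j}\,\psi_j .$$
The series converge. The map takes values in $\mathbb R^{r,r}$ with $r=2kKD$, which is within the stated bound.

Let $j^*$ be the largest index with $t_{j^*}<n\rho/\varepsilon$. By (d), we can write $\varphi(x)-\varphi(y)=\xi+\zeta$, where $\xi$ collects the indices $j^*-D<j\le j^*$ and $\zeta$ collects the smaller ones. The indices in $\xi$ lie in distinct summands of the direct sum, so
$$Q(\xi)=\sum_{j^*-D<j\le j^*}w_jQ(v_j).$$
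The weights telescope. Hence (a), (b) and (c) give
$$(1-\varepsilon)\left(\frac{\rho^2}{(1+\varepsilon)^2(2k-1+2\varepsilon)^2}-t_{j^*-D}^2\right)\le Q(\xi)\le\frac{\rho^2}{(1-2\varepsilon)^2}.$$

It remains to bound the contribution of the small scales. Put $V=2\sqrt{2n}\,t_{j^*}/\varepsilon$, so that $V^2\le8n^3\rho^2/\varepsilon^4$. Using (a) and $\sqrt{w_j}\le t_j$, and summing geometric series, we get $\|\xi\|\le V$ and $\|\zeta\|\le(1+\varepsilon)^{-D}V$. Therefore
$$|Q(\xi+\zeta)-Q(\xi)|\le3(1+\varepsilon)^{-D}V^2\le\frac{\varepsilon\rho^2}{(2k-1)^2}.$$
The choice of $D$ also gives $t_{j^*-D}^2\le\varepsilon\rho^2/(2k-1)^2$. Altogether,
$$(1-O(\varepsilon))\frac{\rho^2}{(2k-1)^2}\le Q(\varphi(x)-\varphi(y))\le(1+O(\varepsilon))\rho^2,$$
with absolute implied constants. ∎

### B.7 Proof of Corollary 1

Apply Theorem 3 with $\varepsilon=1/3$ and $k=\lfloor3\alpha/8+1/2\rfloor\ge\max\{2,\alpha/4\}$, after adding points to the space if it has fewer than $n$. The distortion is at most $\alpha$. By Example 1, the signature $(r+1,r+1)$ is $(n,\alpha)$-universal, with $r=O(n^{1/k}\log^3n)$. For large $n$ we have $2r+2\le n^{0.9}$. Since $\alpha\le c\log n/\log\log n$, we also have $r+1\le n^{O(1/\alpha)}$.

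Conversely, let $(p,q)$ be $(n,\alpha)$-universal with $p+q\le n^{0.9}$. For large $n$, Theorem 1 gives
$$\min(p,q)+2+\log_2\alpha\ge n^{1/(20C\alpha)}.$$
If $c$ is small enough, the right side is at least $\log n$, which exceeds $2(2+\log_2\alpha)$. Hence $\min(p,q)\ge\frac12n^{1/(20C\alpha)}\ge n^{1/(40C\alpha)}$. ∎
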